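# On the coefficients of cutting-plane proofs in the 0/1 cube

Claude

*Autonomous unpublished manuscript*

## Abstract

If a polytope $P\subseteq[0,1]^n$ is defined by the clauses of an unsatisfiable formula, then Chvátal–Gomory cuts with coefficients $0,\pm1$ suffice to prove that $P$ has no integral point. We show that short proofs may nevertheless require huge coefficients. For infinitely many $n$, we construct a 3-CNF formula in $n$ variables whose polytope has a cutting-plane proof of polynomial length and encoding size, while each of its cutting-plane proofs contains at least $2^{n^{1/50}}$ cuts or a coefficient of absolute value at least $2^{n^{1/50}}$. Hence cutting planes with polynomially bounded coefficients do not polynomially simulate general cutting planes. We also obtain an explicit function with monotone real circuits of polynomial size whose monotone Boolean circuits have size $2^{N^{\Omega(1)}}$, where $N$ is the number of inputs.

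## 1. Introduction

Let $P\subseteq[0,1]^n$ be a polytope with $P\cap\mathbb Z^n=\emptyset$. If $c\in\mathbb Z^n$ and $c^Tx\le\delta$ holds on $P$, then $c^Tx\le\lfloor\delta\rfloor$ is a Chvátal–Gomory cut for $P$. A *cutting-plane proof* [5] adds such cuts one after the other until no point is left. Its *length* is the number of cuts, and its *weight* is the largest norm $\|c\|_\infty$ that occurs. For polytopes defined by clauses, this is the proof system CP of Cook et al. [6]. Its restriction to proofs of polynomial weight is known as CP\*.

Bockmayr et al. [2] proved that every polytope in the 0/1 cube has polynomial Chvátal rank. Their argument reaches a normal vector with exponentially large entries one bit at a time. After the work of Eisenbrand and Schulz [9], Rothvoß and Sanità [19], and Del Pia [7], the largest rank is known to be $\Theta(n^2)$.

The influence of large coefficients on the length of proofs is much less understood. Weight 1 suffices for clauses if length does not matter, and coefficients with polynomially many bits suffice for short proofs [6,4]. Bonet et al. [3] and Krajíček [14] gave exponential lower bounds for proofs of small weight, and Pudlák [17] removed the restriction on the weight. Whether CP\* polynomially simulates CP has been asked since that time, see [4,3,8], and to our knowledge has remained open. The closest result is due to de Rezende et al. [8]. They separate the two systems when the length and the number of inequalities held in memory are bounded simultaneously. Their formulas do have short proofs of small weight.

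The situation for the associated circuit models is similar. Rosenbloom [18] separated monotone real circuits from monotone Boolean circuits by a counting argument. The explicit separation in [8] concerns formulas rather than circuits.

In this paper, we separate CP from CP\* in length alone. We give 3-CNF formulas in $n$ variables that have proofs of polynomial encoding size, but no proof whose length and weight are both below $2^{n^{1/50}}$. The lower bound places no restriction on the multipliers used to derive a cut. An explicit exponential separation of the two kinds of monotone circuits follows. We have not tried to optimize the exponents.

Section 2 fixes the terminology. In Section 3, we define the formulas and construct their short proofs with the scaling technique of [2]. The formulas describe a layered graph with a pointer and two long binary numbers at each node. They claim that the difference of the two numbers is zero at the root, is preserved along the pointers, and is positive at the end. The pointer structure is borrowed from the coloured local search principle of [15,21].

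Section 4 contains the lower bound. We first adapt the lifting argument of Garg et al. [11] and Lovett et al. [16] to show that a line of a short proof can keep track of only a few pointers. The main step then deals with the numbers. An inequality of small weight does not notice when a zero difference is replaced by a suitable positive one. Once a piece of the path is no longer known to be attached to the root, we make this replacement along the whole piece. In this way, the proof never reaches a violated clause.

## 2. Preliminaries

An affine function $\sigma$ on $\mathbb R^n$ is *integral* if all its coefficients, including the constant term, are integers. Its *weight* is the $l_\infty$-norm of its linear part. The inequality $\sigma\ge0$ is a *cut* for a polytope $P$ if $\sigma$ is integral and $\sigma>-1$ on $P$.

A *derivation* from $P$ is a sequence of inequalities, each of which is a cut for the intersection of $P$ with the preceding ones. It *derives* every inequality that holds on the resulting polytope. A *cutting-plane proof* is a derivation that ends with $-1\ge0$.

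Each cut is certified by a basic solution of a linear program. A proof of polynomial length whose coefficients have polynomially many bits can therefore be written in polynomial size with the usual addition and division rules of CP. Conversely, each line of a proof by these rules is a cut in our sense.

**Theorem 1** (Chvátal [5], see also [20, Section 23.2]). *If $\sigma$ is integral and nonnegative on the integral points of a rational polytope $P$, then $\sigma\ge0$ can be derived from $P$.*

We identify the literal $\neg t$ with $1-t$ and write $[C]$ for the sum of the literals of a clause $C$. The polytope of a CNF formula $F$ is
$$P(F)=\{\,\text{points of }[0,1]^n\text{ with }[C]\ge1\text{ for all clauses }C\text{ of }F\,\}.$$

The *density* of a subset of a finite set is its uniform probability. We need the following inequality.

**Theorem 2** (Janson [13]). *Let $(T_x)$ be a finite nonempty family of nonempty subsets of a finite set, and let $H$ contain each element independently with the same positive probability. Put $\mu=\sum_x\Pr[T_x\subseteq H]$ and $\Delta=\sum\Pr[T_x\cup T_{x'}\subseteq H]$, where the second sum is over all ordered pairs with $T_x\cap T_{x'}\ne\emptyset$, including $x=x'$. Then $H$ contains no $T_x$ with probability at most $\exp(-\mu^2/2\Delta)$.*

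A *monotone Boolean circuit* has binary AND and OR gates. In a *monotone real circuit* [17], a gate may be any nondecreasing real function of one or two arguments. The size of a circuit counts its gates and inputs.

## 3. Polytopes in the 0/1 cube with short proofs

Our short proofs use case distinctions on inequalities with large coefficients. The next lemma shows that their cost depends only on the number of bits. Its proof follows the pattern of [2, Lemmas 7 and 9], but counts cuts instead of rounds.

**Lemma 3.** *Let $P\subseteq[0,1]^n$ be a polytope and $t$ one of the variables. Let $\sigma$ be integral, with all coefficients smaller than $2^e$ in absolute value. If $\sigma\ge0$ holds on $P\cap(t=0)$ and on $P\cap(t=1)$, then it can be derived from $P$ with at most $3(n+1)e$ cuts of weight at most $2^e$.*

**Proof.** Obtain $\sigma_j$ from $\sigma$ by dividing each coefficient by $2^j$ and rounding up. On the cube, one has
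$$\sigma_e\ge0,\qquad 2^j\sigma_j\ge\sigma,\qquad \sigma_j\ge2\sigma_{j+1}-(n+1).$$
In particular, each $\sigma_j$ is nonnegative on the two faces. Once $\sigma_{j+1}\ge0$ has been derived, $\sigma_j\ge-(n+1)$ holds on the current polytope. Since $\sigma_0=\sigma$, it suffices to pass from $\sigma_j\ge-i$ to $\sigma_j\ge-i+1$ with three cuts, for any integer $i\ge1$.

The function $\tau=\sigma_j+i$ is nonnegative on the current polytope and positive on its faces $t=0$ and $t=1$. So $\tau+t$ and $\tau+1-t$ are positive on this polytope, and
$$\tau+t-1\ge0,\qquad \tau-t\ge0$$
are cuts. Their sum is $2\tau\ge1$. Thus $\tau-1\ge0$ is a cut after they have been added. $\square$

*The formulas.* Let $k$ be a large integer and put
$$w=k^3,\qquad L=3k+1,\qquad m=k^{20}.$$
The node set $V=\{1,\dots,L\}\times\{1,\dots,w\}$ consists of $L$ layers, and its *root* is $r=(1,1)$. If $u$ lies in layer $h<L$ and $1\le s\le w$, we write $u[s]=(h+1,s)$ and call $(u,u[s])$ an *arc*.

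Each node $u$ carries a *label* $z_u\in\Sigma=\{0,\dots,w\}$ and two numbers $A_u,B_u\in\{0,\dots,2^w-1\}$. Their bits are numbered $1,\dots,w$, starting with the least significant one. Consider the following requirements, where $s\ge1$.

* (R1) $z_r\ne0$.
* (R2) $A_r=B_r$.
* (R3) If $z_u=s$ and $v=u[s]$, then $z_v\ne0$.
* (R4) If $z_u=s$ and $v=u[s]$, then $A_u-A_v=B_u-B_v$.
* (R5) If $z_u=s$ and $u$ is in the last layer, then $A_u>B_u$, and $s$ is the highest bit in which these numbers differ.

They are contradictory. The labels lead from the root to the last layer, and $A_u-B_u$ remains zero along the way.

To express them by clauses, let $a_{u,j}$ and $b_{u,j}$ be the bits of $A_u$ and $B_u$. For each arc $e=(u,v)$, we introduce 0/1 variables $c_{e,j}$ and carries $g_{e,j}$ subject to
$$a_{v,j}+c_{e,j}+g_{e,j}=a_{u,j}+2g_{e,j+1}\qquad(j=1,\dots,w),\tag{1}$$
where $g_{e,1}=0$. We also write $c_{e,w+1}$ for $g_{e,w+1}$. For given $A_u,A_v$, these equations have exactly one 0/1 solution, and their weighted sum is
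$$A_u-A_v=\sum_{j=1}^w2^{j-1}c_{e,j}-2^wc_{e,w+1}.\tag{2}$$
So $A_u-A_v$ and the bits $c_{e,1},\dots,c_{e,w+1}$ determine each other. Variables $d_{e,j}$, with carries of their own, represent $B_u-B_v$ in the same way.

The labels are stored indirectly. Each node $u$ has $m$ cells. The variable $y_{u,i,s}$ says that cell $i$ contains $s\in\Sigma$, and $x_{u,i}$ says that cell $i$ holds the label of $u$. Put
$$G_{u,i,s}=\neg x_{u,i}\vee\neg y_{u,i,s}.$$
The formula $F_k$ consists of the following clauses. Here $1\le i,i'\le m$ and, in (F3)–(F5), $s\ge1$. An equivalence stands for two clauses.

* (F0) $\bigvee_i x_{u,i}$ and $\bigvee_{s\in\Sigma}y_{u,i,s}$, together with the clauses that exclude the 0/1 assignments violating an equation (1) or its counterpart for $B$.
* (F1) $G_{r,i,0}$.
* (F2) $a_{r,j}\leftrightarrow b_{r,j}$, for $j\le w$.
* (F3) $G_{u,i,s}\vee G_{v,i',0}$, for $v=u[s]$.
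* (F4) $G_{u,i,s}\vee(c_{e,j}\leftrightarrow d_{e,j})$, for $e=(u,u[s])$ and $j\le w+1$.
* (F5) $G_{u,i,s}\vee a_{u,s}$ and $G_{u,i,s}\vee\neg b_{u,s}$, as well as $G_{u,i,s}\vee(a_{u,j}\leftrightarrow b_{u,j})$ for $j>s$, where $u$ is in the last layer.

Their total length is $O(|V|wm^2)=O(k^{47})$.

**Proposition 4.** *The polytope $P(F_k)$ has a cutting-plane proof of length $k^{O(1)}$ with coefficients of absolute value $2^{O(k^3)}$. It can be computed in time polynomial in $k$.*

**Proof.** Each equation (1) involves at most five variables. By Theorem 1, it can be derived from its clauses with a constant number of cuts of constant size. We may thus assume that (2) and its counterpart for $B$ hold on the current polytope.

Let $D_u=A_u-B_u$, viewed as a linear function of the bits, and let $M=2^{w+1}$. For a clause $C$, denote by $\langle C\rangle_u$ the inequality
$$D_u+M[C]\ge1.$$
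On the cube, $[C]\ge1$ implies $\langle C\rangle_u$. Moreover, if $\langle C\vee t\rangle_u$ and $\langle C'\vee\neg t\rangle_u$ hold on a polytope in the cube, then $\langle C\vee C'\rangle_u$ holds on its faces $t=0$ and $t=1$. By Lemma 3, it can be derived with $k^{O(1)}$ cuts. We can therefore perform resolution steps inside $\langle\cdot\rangle_u$.

We derive
$$\langle\neg x_{u,i}\vee y_{u,i,0}\rangle_u\tag{3}$$
for all $u$ and $i$, beginning with the last layer. It is enough to derive $\langle G\rangle_u$ for each $G=G_{u,i,s}$ with $s\ge1$, since resolution with $\bigvee_sy_{u,i,s}$ then gives (3).

If $u$ is in the last layer, (F5) yields
$$D_u\ \ge\ 2^{s-1}(1-2[G])-\sum_{j>s}2^{j-1}[G]-\sum_{j<s}2^{j-1}\ =\ 1-2^w[G],$$
which implies $\langle G\rangle_u$.

Otherwise, let $v=u[s]$ and $e=(u,v)$. By (F4), $|c_{e,j}-d_{e,j}|\le[G]$ for all $j$. So (2) gives $D_u\ge D_v-M[G]$. Together with (3) for $v$, we get
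$$\langle G\vee\neg x_{v,i'}\vee y_{v,i',0}\rangle_u\qquad\text{for all }i'.$$
Resolution with (F3) removes $y_{v,i',0}$. Resolution with $\bigvee_{i'}x_{v,i'}$ then leaves $\langle G\rangle_u$.

Finally, resolve (3) for the root with (F1) and with $\bigvee_ix_{r,i}$. The result is $D_r\ge1$, whereas (F2) implies $D_r=0$. The polytope is now empty, and we have used $k^{O(1)}$ resolution steps. $\square$

*Clauses of length three.* We give the variables $x,a,c$ and the carries for $A$ to a player called Alice, and all other variables to Bob. Split each clause $C$ of $F_k$ into Alice's and Bob's part. For each part, introduce variables for the disjunctions of its initial segments. They belong to the same player and are defined successively by clauses of length at most three. Replace $C$ by the disjunction of the at most two variables that represent its parts.

We obtain a 3-CNF formula $F_k^*$ with $O(k^{47})$ variables and clauses. The defining clauses bound each new variable from above by the sum of its literals. Hence the inequalities of $P(F_k)$ hold on $P(F_k^*)$, and Proposition 4 also applies to $P(F_k^*)$.

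## 4. An exponential lower bound for small coefficients

Throughout this section, $k$ is sufficiently large. Put
$$X=\{1,\dots,m\}^V,\qquad Y=\Sigma^{V\times\{1,\dots,m\}},\qquad \Omega=\{0,\dots,2^w-1\}^V.$$
An *input* of Alice is a pair $\alpha=(x,A)\in X\times\Omega$, and an input of Bob is a pair $\beta=(y,B)\in Y\times\Omega$. An input determines all variables of its player: $x_{u,i}=1$ exactly if $x_u=i$, $y_{u,i,s}=1$ exactly if $y(u,i)=s$, and the other variables take their intended values. The clauses (F0) are true on all inputs.

A *line* is a predicate on the pairs $(\alpha,\beta)$. Two inputs of Alice belong to the same *class* of a line if they give the same truth value with every $\beta$. A *$Q$-proof* is a sequence of lines with at most $Q$ classes each, subject to two conditions:

* Each line is either a clause of $F_k$ or is implied by at most two earlier lines, its *premises*.
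* The last line is false everywhere.

This is a form of the semantic derivations of Krajíček [14].

A cut of small weight may be obtained from many inequalities with very large multipliers. We handle the multipliers by a second scaling argument, similar in spirit to the treatment of weighted threshold functions in [1].

**Lemma 5.** *If $P(F_k^*)\subseteq[0,1]^n$ has a cutting-plane proof of length $\ell$ and weight at most $W$, where $W\ge1$, then there is a $Q$-proof with $S$ lines such that $SQ=O(\ell n^7W^3)$.*

**Proof.** On inputs, each defining inequality of $P(F_k^*)$ is either always true or equivalent to a clause of $F_k$. So these inequalities may be used as lines. We can assume that all constant terms are at most $nW+1$ in absolute value. Indeed, a cut with a larger positive constant is redundant, and a cut with a smaller negative constant still excludes the whole cube when the constant is raised to $-nW-1$.

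Let $\sigma\ge0$ be a cut of the proof and put $\sigma_0=-1-\sigma$. Together with the earlier inequalities $\sigma_i\ge0$, $i\ge1$, the inequality $\sigma_0\ge0$ is infeasible. By Farkas' lemma and Cramer's rule, there are integers $0\le\lambda_i<2^e$, with $e=O(n\log(nW))$, such that $\sum_{i\ge0}\lambda_i\sigma_i$ is a negative constant. At most $n+1$ of them are nonzero. Define
$$\tau_j=\sum_{i\ge1}\lfloor\lambda_i/2^j\rfloor\,\sigma_i\qquad(j=e,\dots,0).$$
Then $\tau_e=0$, and $\tau_j$ arises from $2\tau_{j+1}$ by adding at most $n+1$ of the $\sigma_i$. Add them one at a time and take the nonnegativity of each partial sum as a line. Each such line is implied by two earlier ones. The line $\tau_0\ge0$ implies $\lambda_0\sigma_0<0$, and hence $\sigma\ge0$ on integral points. This gives $S=O(\ell n^2\log(nW))$ lines in total.

The linear part of $\sum_{i\ge0}\lambda_i\sigma_i$ vanishes. Therefore $\sum_{i\ge0}\lfloor\lambda_i/2^j\rfloor\sigma_i$ has weight at most $(n+1)W$. Each partial sum is thus a multiple of $\sigma$ plus an integral function of weight at most $3(n+1)W$. Alice's contribution to it is determined by two integers of absolute value $O(n^2W)$. So we can take $Q=O(n^4W^2)$. $\square$

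*Few labels are known at a time.* Let $I\subseteq V$ and $\xi\in\{1,\dots,m\}^I$. A nonempty set $X'\subseteq X$ is *$\xi$-spread* if all its elements extend $\xi$ and, for each $T\subseteq V\setminus I$, at most a fraction $m^{-|T|/2}$ of them agree with any given assignment on $T$. We call $\xi$ a *core* of a subset of $X$ if $|I|\le k$ and this subset contains a $\xi$-spread set. Put $\gamma=2^{-k^2}$.

The following facts are variants of the density restoration and full range lemmas of [11,16].

**Lemma 6.**

(a) *Every subset of $X$ of density greater than $m^{-k/2}$ has a core.*

(b) *Let $X'$ be $\xi$-spread, where $\xi$ has domain $I$ and $|I|\le k$. Let $Y'\subseteq Y$ have density at least $\gamma$. Then there is an $x\in X'$ such that for each $z\in\Sigma^{V\setminus I}$, some $y\in Y'$ satisfies $y(u,x_u)=z_u$ for all $u\notin I$.*

**Proof.** (a) Choose $\xi$ with a largest possible domain $I$ such that at least a fraction $m^{-|I|/2}$ of the set extends $\xi$. The empty assignment is a candidate. By maximality, the elements extending $\xi$ form a $\xi$-spread set. Its density exceeds $m^{-k/2-|I|/2}$ and is at most $m^{-|I|}$. Hence $|I|<k$.

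(b) Suppose that each $x\in X'$ has a pattern $z^x$ that no $y\in Y'$ attains. Let $E_x$ be the event that a uniform $y\in Y$ satisfies $y(u,x_u)=z^x_u$ for all $u\notin I$. Then $Y'$ avoids $\bigcup_xE_x$.

Fix a cell $(u,i)$, and change every event that prescribes its content so that it prescribes $0$. This does not increase the probability of the union. To see it, condition on all other cells. Either the union is already decided, in the same way before and after the change, or its probability is at least $1/q$ before and exactly $1/q$ afterwards, where $q=|\Sigma|$. So we may make this change in every cell.

Now apply Theorem 2 to the sets $T_x=\{(u,x_u)\mid u\notin I\}$ and the set $H$ of cells containing $0$. Since $X'$ is spread and $q|V|\le4k^7$,
$$\frac{\Delta}{\mu^2}\ \le\sum_{\emptyset\ne T\subseteq V\setminus I}q^{|T|}m^{-|T|/2}\ \le\ \Bigl(1+\frac q{\sqrt m}\Bigr)^{|V|}-1\ \le\ \frac8{k^3}.$$
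Thus $Y'$ has density at most $\exp(-k^3/16)<\gamma$, a contradiction. $\square$

For the next two lemmas, we fix a $Q$-proof with $S$ lines and assume that $SQ\le2^k$. A *state* is a tuple $p=(\nu,R,I,\xi,\zeta)$, where $\nu$ is the index of a line, $R$ is a class of this line, $I$ is a set of at most $k$ nodes, $\xi\in\{1,\dots,m\}^I$, and $\zeta\in\Sigma^I$. One should think of $\zeta$ as the labels that are currently known. There are $2^{O(k\log k)}$ states. The last line has only one class, and we denote its state with $I=\emptyset$ by $p_0$.

**Lemma 7.** *There are sets $\mathcal A_p,\mathcal B_p\subseteq\Omega$, with $\mathcal A_{p_0}=\mathcal B_{p_0}=\Omega$, such that the following holds for every state $p=(\nu,R,I,\xi,\zeta)$ and all $(A,B)\in\mathcal A_p\times\mathcal B_p$.*

(a) *If line $\nu$ is a clause of $F_k$, then some instance of* (R1)–(R5) *mentions only labels of nodes in $I$ and is violated by $(\zeta,A,B)$.*

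(b) *Otherwise, there is a set $I^*$ of at most $2k$ nodes with the following property. For every $z\in\Sigma^V$ extending $\zeta$, there is a state $p'=(\nu',R',I',\xi',\zeta')$ with*
$$\nu'<\nu,\qquad I'\subseteq I^*,\qquad \zeta'=z|_{I'},\qquad (A,B)\in\mathcal A_{p'}\times\mathcal B_{p'}.$$

**Proof.** For all $A,B\in\Omega$, we define decreasing sequences of sets $X_\nu(A)$ and $Y_\nu(B)$, starting with $X_0(A)=X$ and $Y_0(B)=Y$. For a class $R$ of line $\nu$ and a state $p=(\nu,R,I,\xi,\zeta)$, let
$$X_{\nu,R}(A)=\{x\in X_{\nu-1}(A)\mid(x,A)\in R\}.$$
Let $Y_p(B)$ consist of all $y\in Y_{\nu-1}(B)$ such that line $\nu$ is false on $R\times\{(y,B)\}$ and $y(u,\xi_u)=\zeta_u$ for all $u\in I$. Put
$$\mathcal A_p=\{A\mid \xi\text{ is a core of }X_{\nu,R}(A)\},\qquad \mathcal B_p=\{B\mid Y_p(B)\text{ has density at least }\gamma\}.$$

To obtain $X_\nu(A)$ from $X_{\nu-1}(A)$, remove from each $X_{\nu,R}(A)$ the elements that extend none of its cores. To obtain $Y_\nu(B)$ from $Y_{\nu-1}(B)$, remove all sets $Y_p(B)$ of density less than $\gamma$, where $p$ ranges over the states of line $\nu$.

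The set removed from $X_{\nu,R}(A)$ has no core. By Lemma 6(a), the total density removed from $X$ is at most $2^km^{-k/2}\le1/2$. The total density removed from $Y$ is at most $2^{O(k\log k)}\gamma\le1/2$. A subset of $X$ of density at least $1/2$ has the empty assignment as a core. It follows that $\mathcal A_{p_0}=\mathcal B_{p_0}=\Omega$.

Now let $(A,B)\in\mathcal A_p\times\mathcal B_p$, and let $X'\subseteq X_{\nu,R}(A)$ be $\xi$-spread. Line $\nu$ is false on $((x,A),(y,B))$ for all $x\in X'$ and $y\in Y_p(B)$.

(a) The clause is not in (F0). If it contains $G_{u,i,s}$, then $x_u=i$ for all $x\in X'$. As $X'$ is spread, this forces $u\in I$ and $\xi_u=i$. Consequently $s=y(u,i)=\zeta_u$. The other literals of the clause, if any, are false for $A$ and $B$. So the requirement that the clause helps to express is violated by $(\zeta,A,B)$.

(b) Apply Lemma 6(b) to $X'$ and $Y_p(B)$, and let $x$ be the resulting element. For each premise $\nu'$, let $R'$ be its class containing $(x,A)$. Since $x\in X_{\nu-1}(A)\subseteq X_{\nu'}(A)$, the element $x$ extends a core $\xi'$ of $X_{\nu',R'}(A)$. Choose one such core for each premise, and let $I^*$ be the union of their domains $I'$.

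Given $z$ extending $\zeta$, take $y\in Y_p(B)$ with $y(u,x_u)=z_u$ for all $u\in V$. Some premise $\nu'$ is false on $((x,A),(y,B))$. For $p'=(\nu',R',I',\xi',z|_{I'})$, we then have $A\in\mathcal A_{p'}$ and $y\in Y_{p'}(B)$. Since $y\in Y_{\nu-1}(B)\subseteq Y_{\nu'}(B)$, the set $Y_{p'}(B)$ was not removed. Thus $B\in\mathcal B_{p'}$. $\square$

*Changing the numbers.* A *plan* $(Z,\eta)$ consists of a set $Z$ with at most one node in each layer and a map $\eta\colon J\to\{1,\dots,w\}$. The domain $J$ must be disjoint from $Z$ and have at most $(k+1)L$ nodes. It must also contain $u[\eta_u]$ whenever it contains a node $u$ outside the last layer.

A pair $(A,B)$ *fits* the plan if $A_u=B_u$ for all $u\in Z$, and (R4) and (R5) hold for the labels $z_u=\eta_u$, $u\in J$. Thus $A_u-B_u$ is zero on $Z$ and positive on $J$, while the other nodes are unconstrained. There are $2^{O(k^2\log k)}$ plans.

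A *position* is a triple $(p,Z,\eta)$ of a state and a plan. Given $\Omega_1,\Omega_2\subseteq\Omega$, we call it *alive* if some pair in
$$(\mathcal A_p\cap\Omega_1)\times(\mathcal B_p\cap\Omega_2)$$
fits its plan. A position stays alive if $Z$ is reduced or $\eta$ is restricted to a smaller admissible domain. The next lemma provides two further moves that do not change the state.

**Lemma 8.** *There are sets $\Omega_1,\Omega_2\subseteq\Omega$ of density greater than $1/2$ such that every alive position $(p,Z,\eta)$ has the following properties. Here $I$ is the node set of $p$ and $J$ is the domain of $\eta$.*

(a) *Each layer that does not meet $Z$ contains a node $v\notin I\cup J$ such that $(p,Z\cup\{v\},\eta)$ is alive.*

(b) *Suppose that $|J|\le kL$ and that $T\subseteq Z$ consists of one node from each of the layers $h,\dots,L$, for some $h\le L$. Then $\eta$ has an extension $\eta^+$ to $J\cup T$ such that $(p,Z\setminus T,\eta^+)$ is alive and each node of $T$ outside the last layer points to the next node of $T$.*

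The point of (b) is that we may increase all of Alice's numbers on $T$ by any common positive amount. This is impossible only if her input is the last one in this direction that the state permits, and such inputs are rare.

**Proof.** Start with $\Omega_1=\Omega_2=\Omega$. As long as some alive position violates (a) or (b), we delete elements so that this position is no longer alive. It cannot become alive again, so each position is treated at most once. In the description of one step, write $\mathcal A=\mathcal A_p\cap\Omega_1$ and $\mathcal B=\mathcal B_p\cap\Omega_2$.

Suppose that (a) fails for some layer. Let $K$ be the set of nodes of this layer outside $I\cup J$. Then $|K|\ge w-k-(k+1)L\ge w/2$. Partition $\Omega$ into *fibres* by fixing all coordinates outside $K$.

Let $(A,B)\in\mathcal A\times\mathcal B$ fit the plan. Let $\mathcal A'$ be the part of $\mathcal A$ in the fibre of $A$, and $\mathcal B'$ the part of $\mathcal B$ in the fibre of $B$. All pairs in $\mathcal A'\times\mathcal B'$ fit the plan. As (a) fails, the projections of $\mathcal A'$ and $\mathcal B'$ to any coordinate $v\in K$ are disjoint. One of the two sets therefore takes at most half of the possible values in each of at least $|K|/2$ coordinates. Its density in its fibre is at most $2^{-w/4}$.

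Delete from $\Omega_1$ all parts of $\mathcal A$ that have density at most $2^{-w/4}$ in their fibre. Do the same with $\mathcal B$ and $\Omega_2$. This destroys every fitting pair and reduces each density by at most $2^{-w/4}$.

Next, suppose that (b) fails for $T$, and let $\chi$ be the characteristic vector of $T$. Let $(A,B)\in\mathcal A\times\mathcal B$ fit the plan, and assume that $A'=A+i\chi\in\mathcal A$ for some integer $i>0$. Then $A'$ agrees with $A$ on $J$ and on $Z\setminus T$, and $A'_u-B_u=i$ for all $u\in T$. So (R4) holds for $(A',B)$ between consecutive nodes of $T$. At the last node of $T$, (R5) holds if we choose the highest differing bit as its label. This would establish (b).

Hence each $A\in\mathcal A$ that occurs in a fitting pair is the largest element of $\mathcal A$ in its progression $A+\mathbb Z\chi$. Delete these $A$ from $\Omega_1$. Every progression that meets $\Omega$ contains a point of $\Omega$ with a zero coordinate in $T$. So there are at most $L2^{-w}|\Omega|$ such progressions, and the density drops by at most $L2^{-w}\le2^{-w/4}$.

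There are $2^{O(k^2\log k)}$ positions and $w=k^3$. The total loss on each side is thus at most $2^{O(k^2\log k)}2^{-k^3/4}<1/2$. $\square$

**Theorem 9.** *If $k$ is sufficiently large, then every $Q$-proof for $F_k$ with $S$ lines satisfies $SQ>2^k$.*

**Proof.** Assume that $SQ\le2^k$, and take the sets from Lemmas 7 and 8.

Consider a plan with $Z=\{u_1,\dots,u_h\}$, where $u_1=r$ and $u_i$ lies in layer $i$. Let $z(Z,\eta)\in\Sigma^V$ be the labelling in which $u_i$ points to $u_{i+1}$ for $i<h$, the nodes in $J$ are labelled by $\eta$, and all other nodes have label $0$. If $(A,B)$ fits the plan, then $(z(Z,\eta),A,B)$ violates only one requirement, namely the instance of (R1) or (R3) that demands $z_{u_h}\ne0$.

We call an alive position with such a plan and with state $p=(\nu,R,I,\xi,\zeta)$ *safe* if
$$|J|\le kL,\qquad u_1,\dots,u_{h-1}\in I,\qquad u_h\notin I,\qquad \zeta=z(Z,\eta)|_I.$$
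Since $\Omega_1\cap\Omega_2\ne\emptyset$, the position $(p_0,\{r\},\emptyset)$ is safe. By Lemma 7(a), the line of a safe position is not a clause of $F_k$, because the only violated requirement mentions the label of $u_h\notin I$. We show that each safe position leads to a safe position at an earlier line, which is impossible.

Let $(p,Z,\eta)$ be safe. Then $h\le k+1$. Using Lemma 8(a) repeatedly, extend $Z$ by nodes $u_{h+1},\dots,u_L\notin I\cup J$, one from each remaining layer, so that the position stays alive. Let $(A,B)$ be a pair witnessing this, and let $I^*$ be the set given by Lemma 7(b).

As $|I^*|\le2k$ and $h+2k\le L$, there is an index $h'$ with $h\le h'\le L$ and $u_{h'}\notin I^*$. Put
$$Z'=\{u_1,\dots,u_{h'}\},\qquad z=z(Z',\eta).$$
The labelling $z$ differs from $z(Z,\eta)$ only at $u_h,\dots,u_{h'-1}$, and none of these nodes is in $I$. So $z$ extends $\zeta$. Lemma 7(b) yields a state $p'$ of an earlier line, with node set $I'\subseteq I^*$ and labels $\zeta'=z|_{I'}$, such that $(p',Z',\eta)$ is alive. Note that $u_{h'}\notin I'$.

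Let $h''$ be the smallest index with $u_{h''}\notin I'$. If $h''=h'$, then $(p',Z',\eta)$ is safe.

Otherwise, the nodes after $u_{h''}$ are no longer known to be attached to the root. Apply Lemma 8(a), now in the state $p'$, to extend $Z'$ by nodes $v_{h'+1},\dots,v_L\notin I'\cup J$ from the remaining layers, if there are any. Then apply Lemma 8(b) to
$$T=\{u_{h''+1},\dots,u_{h'},v_{h'+1},\dots,v_L\}.$$
We obtain an alive position $(p',Z'',\eta^+)$ with $Z''=\{u_1,\dots,u_{h''}\}$. The labelling $z(Z'',\eta^+)$ differs from $z$ only at $u_{h''}$, at $u_{h'}$, and at the nodes $v_i$. None of them is in $I'$, so this labelling extends $\zeta'$.

Finally, restrict $\eta^+$ to the nodes that can be reached from $I'\cap(J\cup T)$ by following its pointers, including the starting nodes. At most $kL$ nodes remain, and no label in $I'$ changes. The resulting position is safe. $\square$

Combining the two bounds gives the separation.

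**Theorem 10.** *For every sufficiently large $k$, the 3-CNF formula $F_k^*$, with $n$ variables, has the following properties.*

(a) *The polytope $P(F_k^*)\subseteq[0,1]^n$ has a cutting-plane proof of length and encoding size polynomial in $n$.*

(b) *Every cutting-plane proof for $P(F_k^*)$ has length or weight at least $2^{n^{1/50}}$.*

*In particular, CP\* does not polynomially simulate CP on 3-CNF formulas.*

**Proof.** We have $k\le n=O(k^{47})$. Part (a) is Proposition 4. For a proof of length $\ell$ and weight at most $W$, Lemma 5 and Theorem 9 give $2^k=O(\ell n^7W^3)$. So $\max\{\ell,W\}\ge2^{k/5}\ge2^{n^{1/50}}$ for large $k$. $\square$

*Monotone circuits.* The same formulas separate the two circuit models. We use the interpolation argument of Pudlák [17] in the form developed in [10,12].

**Corollary 11.** *For infinitely many $N$, there is a monotone function $f\colon\{0,1\}^N\to\{0,1\}$ that is computed by a monotone real circuit constructible in time polynomial in $N$, but requires monotone Boolean circuits of size $2^{N^{\Omega(1)}}$. The real circuit uses only additions, multiplications by nonnegative constants, roundings, and one threshold.*

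**Proof.** Let $C_1,\dots,C_N$ be the clauses of $F_k^*$, so that $N=O(k^{47})$. Define $U(\alpha),U'(\beta)\in\{0,1\}^N$ as follows. Put $U_i(\alpha)=1$ if Alice's part of $C_i$ is false, and $U'_i(\beta)=1$ if Bob's part of $C_i$ is true.

Take the proof from Proposition 4, ending it with $-1\ge0$ as soon as the polytope is empty. Write each of its inequalities, including the initial ones, as $\sigma^{\mathrm A}(\alpha)+\sigma^{\mathrm B}(\beta)\ge0$. The constant goes to Alice, except for the bounds on Bob's variables. We construct nondecreasing functions $\phi_\sigma$ on $\{0,1\}^N$ with
$$\phi_\sigma(U(\alpha))\ge-\sigma^{\mathrm A}(\alpha),\qquad \phi_\sigma(U'(\beta))\le\sigma^{\mathrm B}(\beta).\tag{4}$$

For a clause, take the corresponding input, and for a bound, take $0$. For a cut, linear programming yields an identity $\sigma+\theta=\sum_i\lambda_i\sigma_i$ with earlier $\sigma_i$, with $\lambda_i\ge0$ and with $\theta<1$. The difference $\theta'=\sum_i\lambda_i\sigma_i^{\mathrm B}-\sigma^{\mathrm B}$ is constant. Then
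$$\phi_\sigma=\Bigl\lceil\,\sum_i\lambda_i\phi_{\sigma_i}-\theta'\Bigr\rceil$$
satisfies (4), because $\sigma^{\mathrm A}$ and $\sigma^{\mathrm B}$ take integer values. Let $f$ be $1$ exactly where the function of the final inequality $-1\ge0$ is at least $1$. By (4), $f(U(\alpha))=1$ and $f(U'(\beta))=0$ for all inputs.

Now take a monotone Boolean circuit of size $S$ for $f$. With each gate or input $g$, associate the line
$$g(U(\alpha))=0\quad\text{or}\quad g(U'(\beta))=1.$$
It has at most two classes. For an input, it is a clause of $F_k^*$, and so it is always true or equivalent to a clause of $F_k$. For a gate, it is implied by the lines of its two arguments. For the output, it is false everywhere. This is a 2-proof with $S$ lines, and Theorem 9 gives $S>2^{k-1}$. $\square$

## References

[1] A. Beimel, E. Weinreb, Monotone circuits for monotone weighted threshold functions, Inform. Process. Lett. 97 (2006) 12–18.

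[2] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, On the Chvátal rank of polytopes in the 0/1 cube, Discrete Appl. Math. 98 (1999) 21–27.

[3] M. Bonet, T. Pitassi, R. Raz, Lower bounds for cutting planes proofs with small coefficients, J. Symbolic Logic 62 (1997) 708–728.

[4] S.R. Buss, P. Clote, Cutting planes, connectivity, and threshold logic, Arch. Math. Logic 35 (1996) 33–62.

[5] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[6] W. Cook, C.R. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, Discrete Appl. Math. 18 (1987) 25–38.

[7] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

[8] S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals, Lifting with simple gadgets and applications to circuit and proof complexity, in: Proc. 61st FOCS, 2020.

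[9] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[10] N. Fleming, D. Pankratov, T. Pitassi, R. Robere, Random $\Theta(\log n)$-CNFs are hard for cutting planes, in: Proc. 58th FOCS, 2017.

[11] A. Garg, M. Göös, P. Kamath, D. Sokolov, Monotone circuit lower bounds from resolution, Theory Comput. 16 (2020).

[12] P. Hrubeš, P. Pudlák, Random formulas, monotone circuits, and interpolation, in: Proc. 58th FOCS, 2017.

[13] S. Janson, Poisson approximation for large deviations, Random Structures Algorithms 1 (1990) 221–229.

[14] J. Krajíček, Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic, J. Symbolic Logic 62 (1997) 457–486.

[15] J. Krajíček, A. Skelley, N. Thapen, NP search problems in low fragments of bounded arithmetic, J. Symbolic Logic 72 (2007) 649–672.

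[16] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang, Lifting with sunflowers, in: Proc. 13th ITCS, 2022.

[17] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symbolic Logic 62 (1997) 981–998.

[18] A. Rosenbloom, Monotone real circuits are more powerful than monotone Boolean circuits, Inform. Process. Lett. 61 (1997) 161–164.

[19] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, Oper. Res. 65 (2017) 212–220.

[20] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[21] N. Thapen, A tradeoff between length and width in resolution, Theory Comput. 12 (2016).
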